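\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\wasp}{\textsc{WASP}}
\newcommand{\mom}[2]{\left\|#1\right\|_{L^{#2}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}

\title{WASP: The Memory--Pass Cost of a Feature Weight\\
in Well-Conditioned Least Squares on Sparse Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sketching methods for feature selection, such as BEAR, aim to recover the large weights of a model using memory that scales with the number $s$ of active features per example and only logarithmically with the dimension $p$. We study how far this aim can be met for least squares, when the Hessian has its spectrum in $[1,\kappa]$, the examples are read repeatedly in a fixed worst-case order, and weights are wanted to within $\varepsilon\|\beta^*\|_2$. Fix $\kappa$ and $\varepsilon$, and let $d$ be the number of Chebyshev iterations needed for this accuracy, roughly $\frac12\sqrt\kappa\log(2/\varepsilon)$. Suppose that $d\ge4$, that $\varepsilon$ is not a value at which $d$ jumps, and that $p$ exceeds a constant multiple of $s^{2d-4}$. We prove that every algorithm that estimates one named weight with $S$ bits and $R$ passes has $SR=\tOm(s^{d-2})$, whether or not it uses second-order information. We then give a random-walk algorithm, \wasp{}, that attains this trade-off up to factors polylogarithmic in $p$, however often individual features occur. \wasp{} also recovers all the weights at once with $\tO(s^{d-1})$ bits and $O(\log p)$ passes. For this second task a factor $s$ separates our bounds.
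\end{abstract}

\section{Introduction}
Let $(x_e,y_e)_{e=1}^n$ be labeled examples with $x_e\in\R^p$, and let $\beta^*$ minimize $\sum_e(\langle x_e,\beta\rangle-y_e)^2$. We want the large entries of $\beta^*$ on a machine that cannot hold a vector of length $p$. Data of this dimension are usually very sparse. The four data sets studied by Aghazadeh, Gupta, DeWeese, Koyluoglu and Ramchandran~\cite{bear} have up to $5.5\cdot10^7$ features, but on average only $12$ to $3730$ of them are active in one example. The sparsity is one-sided, since a common word or $k$-mer may be active in most of the examples.

Their algorithm, BEAR, is designed for this regime. Like its first-order predecessors~\cite{mission,tai}, it keeps the model in a Count Sketch~\cite{ccf}. It adds limited-memory BFGS vectors supported on the active features. Corollary~2.1 of~\cite{bear} asserts, under curvature and gradient bounds on every minibatch, that the top weights are recovered to within $\varepsilon\|\beta^*\|_2$. If one weight carries a constant share of $\|\beta^*\|_2$, examples have $s$ active features, and minibatches have constant size, the total footprint is $O(s+\log p)$ words. This raises two questions. Does good conditioning of the overall loss allow such a footprint, or at least one that is nearly independent of $p$? And how much can second-order information reduce it?

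We answer both questions for streams in worst-case order. Below, $\kappa$ bounds the condition number and $d=d(\kappa,\varepsilon)$ is the Chebyshev iteration count of Section~\ref{sec:cheb}. Both $\kappa$ and $\varepsilon$ are fixed, and $\tO$, $\tOm$ and $\widetilde\Theta$ hide powers of $\log p$.

{\bf Lower bound.} Estimating one named weight with $S$ bits and $R$ passes requires $SR=\tOm(s^{d-2})$. We prove this for $d\ge4$, for $\varepsilon$ not at a jump of $d$, and for $p$ above a constant multiple of $s^{2d-4}$. It holds for arbitrary algorithms, even when the named weight is the largest one. So no fixed polynomial in $s$ and $\log p$ bounds $SR$ for all constant condition numbers.

{\bf Algorithm.} \wasp{} (Walks And Squared-amplitude Pruning) attains $SR=\tO(s^{d-2})$ along the whole trade-off curve. With $\tO(s^{d-1})$ bits and $O(\log p)$ passes it estimates all $p$ weights, and so finds the heavy ones. It assumes nothing about the sparsity of $\beta^*$ or of the columns of the data matrix.

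{\bf Consequence.} \wasp{} simulates a first-order iteration. In the range covered by the lower bound, curvature information can therefore improve the worst-case product $SR$ by at most a polylogarithmic factor for one weight, and by at most $\tO(s)$ for all weights. For example, at $\kappa=10$ and $\varepsilon=0.1$ we have $d=5$, and one weight costs $SR=\widetilde\Theta(s^3)$.

\section{Review: Chebyshev Iteration}\label{sec:cheb}
Let $X$ be the $n\times p$ matrix with rows $x_e$, and put $H=X^TX$ and $b=X^Ty$, so that $\beta^*=H^{-1}b$. We write $\|\cdot\|$ for the Euclidean and operator norms. Let $T_j$ be the Chebyshev polynomial of degree $j$. For $\kappa>1$ and $0<\varepsilon<1$, define
\[
\varepsilon_j=\frac{1}{T_j\!\left(\frac{\kappa+1}{\kappa-1}\right)},
\qquad d=\min\{j\ge1:\varepsilon_j<\varepsilon\}.
\]
Then $\varepsilon_d<\varepsilon\le\varepsilon_{d-1}$, and $d\sim\frac12\sqrt\kappa\log(2/\varepsilon)$ as $\kappa\to\infty$ and $\varepsilon\to0$. The identity $1-xq(x)=\varepsilon_dT_d\big(\frac{\kappa+1-2x}{\kappa-1}\big)$ defines a polynomial $q(x)=\sum_{j=0}^{d-1}q_jx^j$. The vector $q(H)b$ is the result of $d$ gradient steps from zero with suitable step sizes. If $I\preceq H\preceq\kappa I$, then
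\begin{equation}\label{eq:cheb}
\|q(H)b-\beta^*\|\le\varepsilon_d\|\beta^*\|.
\end{equation}
This bound, and its optimality among polynomials, are classical~\cite{greenbaum}.

\section{Streaming Feature Selection on Sparse Data}
We make three assumptions.
\begin{enumerate}
\item Every $x_e$ has at most $s$ nonzero entries, where $2\le s\le p$.
\item $I\preceq H\preceq\kappa I$.
\item For a fixed integer $c_0\ge2$, we have $n\le p^{c_0}$, and all entries of $X$ and $y$ are multiples of $p^{-c_0}$ of magnitude at most $p^{c_0}$.
\end{enumerate}
A ridge penalty fits this setting as $p$ additional examples with one active feature each. Hidden constants may depend on $\kappa$, $\varepsilon$ and $c_0$.

A randomized algorithm reads the examples $R$ times in the same order and has $S$ bits of memory. The current example is read-only and is not charged to $S$. The answer is a function of the final memory and must be correct with probability at least $2/3$. We consider two tasks.
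\begin{itemize}
\item \emph{Weight query.} Given a feature $i$ before the first pass, output $\hat\beta_i$ with $|\hat\beta_i-\beta_i^*|\le\varepsilon\|\beta^*\|$.
\item \emph{Weight recovery.} Output a description of a vector $\hat\beta$ with $\|\hat\beta-\beta^*\|_\infty\le\varepsilon\|\beta^*\|$.
\end{itemize}
A recovery algorithm also answers queries.

Earlier streaming results address different regimes. The Weight-Median Sketch~\cite{tai} uses polylogarithmic memory for regularized classifiers on normalized data, but its error is $\varepsilon\|\beta^*\|_1$, which can be $\sqrt p$ times larger than ours. Steinhardt and Duchi~\cite{sd} treat sparse $\beta^*$ and independent samples. Dagan, Kur and Shamir~\cite{dks} prove an $\Omega(p^2)$ bound for one pass without a bound on the condition number. The classical space lower bounds for linear systems in~\cite{zhao} are also expressed through the dimension.

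The closest work is in the query model~\cite{akp,ms}. Montanaro and Shao~\cite{ms} estimate one entry of $f(A)$, where $A$ has $\Delta$ nonzero entries in every row \emph{and} column. If $k$ denotes the approximate degree of $f$, they place the number of queries between roughly $(\Delta/2)^{(k-1)/6}$ and $\Delta^{k-1}$. Their lower bound runs a Forrelation circuit~\cite{aa} along a tridiagonal matrix chosen by approximation theory, and we use the same device. To our knowledge, no streaming bounds of the form $s^{\Theta(d)}$ were known.

\section{Challenges of Exploiting Sparsity in a Stream}
By~\eqref{eq:cheb}, an algorithm only has to estimate $H^jb$ for $j<d$. An entry of $H^jb$ is a sum over paths of length $2j$ that alternate between features and examples. These paths cannot be enumerated, because one feature may touch every example. They can be sampled, as in the von Neumann--Ulam method~\cite{fl}, but the variance bound then loses a factor $s$ per step, for a total of $s^{2j}$.

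To reach $s^j$ one would like to cut the paths in the middle, in the spirit of bidirectional estimators~\cite{sbl}. The midpoint should be drawn with probability proportional to the square of the signed sum of the half-paths that reach it. Rejection sampling needs about $s^j$ proposals for this, and evaluating one proposal takes about $s^j$ walks. The cost is again $s^{2j}$.

The lower bound faces a different obstacle. One pass can compute any small linear sketch of $b$ and $H$, so query lower bounds do not transfer, and we need a communication lower bound. Wang's recent optimal bound for Vector-in-Subspace~\cite{wang} uses a dense random subspace. The Hadamard matrix of order $N$ does factor into sparse matrices, but for two-player Forrelation the best bound we know of is $N^{1/3}$ up to logarithms~\cite{grt,gstw}, and a tight result needs $N^{1/2}$. Moreover, the usual rounding of Gaussians to signs loses a constant factor in correlation. Here such a loss would shift the \emph{exponent} by an amount of order $\sqrt\kappa$.

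\section{The \wasp{} Algorithm}
Discard the examples with $x_e=0$. Form the bipartite graph on features and examples whose weighted adjacency matrix is
\[
A=\begin{pmatrix}0&X^T\\X&0\end{pmatrix}.
\]
Vectors in $\R^p$ are extended by zero to the examples. Then $\|A\|\le\sqrt\kappa$ and $A^{2j}b=H^jb$.

A \emph{walk} moves from feature $k$ to example $e$ with probability $P(k,e)=X_{ek}^2/H_{kk}$. It moves from an example to one of its active features uniformly at random. Since $H_{kk}\le\kappa$,
\begin{equation}\label{eq:edge}
A_{uv}^2\le\kappa s\,P(u,v)P(v,u)\qquad\text{for all vertices }u,v.
\end{equation}
The \emph{weight} of a path $u_0,\dots,u_j$ is $W=\prod_{i=1}^jA_{u_{i-1}u_i}/P(u_{i-1},u_i)$. By reservoir sampling, a walk of length $j$ and its weight take $O(j+1)$ passes and words. Any number of walks can share the same passes.

\begin{algorithm}[t]
\caption{One \wasp{} particle of order $j$}\label{alg}
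\begin{algorithmic}
\STATE {\bf Parameters:} $\Lambda=(\kappa s)^j$, $\tau=\lceil\log_2s^j\rceil$, and a number $B\in[2\|b\|^2,4\|b\|^2]$.
\STATE All walks have length $j$. A particle that does not survive returns $Z=0$.
\STATE 1. Draw feature $k$ with probability $b_k^2/B$. With the remaining probability, die.
\STATE 2. Walk from $k$ to a vertex $u$, and write the path backwards as $u=u_0,\dots,u_j=k$.
\STATE \quad Survive with probability $\prod_{i=1}^j A_{u_{i-1}u_i}^2\big/\big(\kappa s\,P(u_{i-1},u_i)P(u_i,u_{i-1})\big)$.
\STATE \quad Set $a=Wb_k$, where $W$ is the weight of $u_0,\dots,u_j$.
\STATE 3. For $t=0,\dots,\tau-1$:
\STATE \quad Let $a'$ be the average of $Wb_{\rm end}$ over $2^t$ new walks from $u$.
\STATE \quad Survive with probability $(a+a')^2/(2a^2+2a'^2)$, and set $a\leftarrow(a+a')/2$.
\STATE 4. Let $z$ be the average of $W\mathbf e_{\rm end}$ over $s^j$ new walks from $u$.
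\STATE {\bf Return:} $Z=(B\Lambda/a)\,z$.
\end{algorithmic}
\end{algorithm}

\wasp{} averages independent \emph{particles}, described in Alg.~\ref{alg}. There ``end'' is the last vertex of a walk and $\mathbf e_k$ is a standard basis vector. A particle holds a midpoint $u$ and an estimate $a$ of $(A^jb)_u$. Step~3 repeatedly doubles the number of walks behind this estimate and kills the particle if the two halves cancel. Each round doubles the cost of a particle and halves our bound on the number of survivors, so all rounds have the same budget. This avoids the product $s^j\cdot s^j$ of the previous section. The acceptance rule and the division by $a$ are the usual ones in length-squared sampling~\cite{tang}. What we add is the doubling, which preserves the sampling law exactly and never needs the probability of reaching $u$.

\medskip\noindent{\bf Memory Analysis.} We obtain the following guarantees. All proofs are collected in the Proofs section.

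\begin{theorem}\label{thm:upper}
Fix $\kappa>1$ and $\varepsilon\in(0,1)$, and let Assumptions 1--3 hold.
\begin{enumerate}
\item[(a)] Weight recovery can be solved with $\tO(s^{d-1})$ bits and $O(\log p)$ passes.
\item[(b)] If $d\ge2$, then for every integer $1\le m\le s^{d-2}$, a weight query can be answered with $\tO(m)$ bits and $O((s^{d-2}/m)\log p)$ passes.
\end{enumerate}
\end{theorem}

\section{The Lower Bound}
\begin{theorem}\label{thm:lower}
Fix $\kappa>1$ and $\varepsilon\in(0,1)$ with $d\ge4$ and $\varepsilon\ne\varepsilon_{d-1}$. There is a constant $C$ such that the following holds for all $s\ge C$ and $p\ge Cs^{2d-4}$. Every algorithm that answers weight queries under Assumptions 1--3 with $S$ bits and $R$ passes satisfies
\[
SR\ \ge\ \frac{s^{d-2}}{C\log^9s}.
\]
This remains true if the algorithm has to succeed only when $n\le2p$ and the queried weight is the largest in absolute value and exceeds $\varepsilon\|\beta^*\|$ in absolute value.
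\end{theorem}

The hard data set consists of $d-1$ blocks of features linked in a chain, followed by the queried feature. Consecutive blocks are linked by examples that apply two sparse Hadamard factors. Together these factors form a Hadamard matrix of order $N=\Theta(s^{2d-4})$, and the queried weight is proportional to the Forrelation of two hidden vectors.

Each hidden vector is split between two segments of the stream, which gives a communication problem with four players. With four players the analysis involves only the conditional \emph{means} of functions of single blocks. We control these means by a high-moment version of the clean-up method of Girish, Sinha, Tal and Wu~\cite{gstw}, applied twice, and this yields $\sqrt N$. To keep the correlation close to one, we round blocks of Gaussians to an orbit of the signed permutation group, which preserves sparsity.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:lower}, the smallest achievable product $SR$ is $\widetilde\Theta(s^{d-2})$ for weight queries. For weight recovery it lies between $\tOm(s^{d-2})$ and $\tO(s^{d-1})$.
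\end{corollary}

\section{Discussion and Conclusion}
For well-conditioned least squares, sparse examples do remove the polynomial dependence of memory on the dimension. The price is a power of $s$ whose exponent is the Chebyshev iteration count minus one or two.

On our hard instances one weight carries a constant share of $\|\beta^*\|$, so the sketch prescribed in~\cite{bear} has $O(\log p)$ counters. Theorem~\ref{thm:lower} shows that any method with the resulting footprint of $\tO(s)$ bits needs $\tOm(s^{d-3})$ passes merely to find the sign of that weight. This limits how far the guarantee of~\cite{bear} can be extended, but it is not a formal contradiction. That guarantee assumes curvature bounds on each minibatch, samples minibatches independently, and does not limit the number of iterations.

Three questions remain open. We do not know whether recovery needs the extra factor $s$. Our lower bound does not cover $d\le3$, where the chain is too short for four players. It also does not cover streams in random order.

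\section*{Proofs}

\noindent{\bf Theorem~\ref{thm:upper}.} We first implement step~1 of Alg.~\ref{alg}. Let $L=\lceil\log_2p\rceil$. The linear sketch of~\cite{ams}, with polylogarithmic size, estimates $\|b_I\|^2$ for a dyadic interval $I$ in one pass, within a factor $1\pm1/(4L)$. Fix one set of hash functions. With probability $0.99$ the estimates are accurate for all dyadic intervals, and we condition on this event. If the estimate of $\|b\|^2$ is zero, we output zero. Otherwise let $B$ be three times that estimate, so that $2\|b\|^2\le B\le4\|b\|^2$.

To draw a feature, descend the dyadic tree in $L$ passes, choosing children in proportion to their estimates. Leaf $k$ is reached with a probability $\pi_k$ that is computed along the way, and
\[
\pi_k\ge\Big(1-\frac1{2L}\Big)^L\frac{b_k^2}{\|b\|^2}\ge\frac{b_k^2}{B}.
\]
Compute $b_k$ in one more pass and keep $k$ with probability $b_k^2/(B\pi_k)$.

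\begin{lemma}\label{lem:particle}
A particle of order $j$ uses at most $2\tau+3$ walks in expectation. For every $f\in\R^p$,
\[
\E\langle f,Z\rangle=\langle f,H^jb\rangle,\qquad
\E\langle f,Z\rangle^2\le8\kappa^{2j}s^j\|b\|^2\|f\|^2.
\]
\end{lemma}
\begin{proof}
Let $\E_u$ refer to a walk of length $j$ from $u$. By~\eqref{eq:edge}, every path satisfies
\begin{equation}\label{eq:path}
\Pr(\text{path})\,W^2=\prod_{i}\frac{A_{u_{i-1}u_i}^2}{P(u_{i-1},u_i)}\le\Lambda\prod_iP(u_i,u_{i-1}).
\end{equation}
The last product sums to one over the paths with a given end. Therefore
\begin{equation}\label{eq:walk}
\E_u[Wf_{\rm end}]=(A^jf)_u,\qquad \sum_u\E_u[W^2f_{\rm end}^2]\le\Lambda\|f\|^2.
\end{equation}

Let $\nu_{t,u}$ be the law of the average of $Wb_{\rm end}$ over $2^t$ independent walks from $u$. We claim that after $t$ rounds of step~3,
\begin{equation}\label{eq:invariant}
\Pr(\text{the particle is alive in state }(u,a))=\frac{a^2}{B\Lambda}\,\nu_{t,u}(a).
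\end{equation}
The survival probability in step~2 is at most one by~\eqref{eq:edge}. A given path $u_0,\dots,u_j=k$ is generated and kept with probability
\[
\frac{b_k^2}{B\Lambda}\prod_i\frac{A_{u_{i-1}u_i}^2}{P(u_{i-1},u_i)}
=\Pr(\text{path})\,\frac{(Wb_k)^2}{B\Lambda},
\]
by the equality in~\eqref{eq:path}. This proves~\eqref{eq:invariant} for $t=0$. If it holds for $t$, then the probability of state $(u,\bar a)$ after the next round is
\[
\sum_{(a+a')/2=\bar a}\frac{a^2}{B\Lambda}\cdot\frac{2\bar a^2}{a^2+a'^2}\,\nu_{t,u}(a)\nu_{t,u}(a'),
\]
where the term $a=a'=0$ is read as zero. By symmetry in $a$ and $a'$, we may replace the factor $a^2$ by $(a^2+a'^2)/2$. The sum becomes $\bar a^2\nu_{t+1,u}(\bar a)/(B\Lambda)$, which proves the claim. In particular, a live particle has $a\neq0$.

By~\eqref{eq:walk} and~\eqref{eq:invariant}, the probability of being alive after $t$ rounds is at most
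\[
\frac{\|A^jb\|^2+2^{-t}\Lambda\|b\|^2}{B\Lambda}\le s^{-j}+2^{-t}.
\]
We have $2^t\le s^j$ for $t<\tau$, and $2^\tau\ge s^j$. So each round of step~3 uses at most two walks in expectation, and so does step~4.

Given $u$, the vector $z$ is independent of $a$. By~\eqref{eq:walk} it satisfies $\E_u\langle f,z\rangle=(A^jf)_u$ and
\[
\sum_u\E_u\langle f,z\rangle^2\le\|A^jf\|^2+s^{-j}\Lambda\|f\|^2\le2\kappa^j\|f\|^2.
\]
Now~\eqref{eq:invariant} gives
\[
\E\langle f,Z\rangle=\sum_{u,a}a\,\nu_{\tau,u}(a)\,(A^jf)_u=\langle A^jb,A^jf\rangle=\langle f,H^jb\rangle
\]
and
\[
\E\langle f,Z\rangle^2\le B\Lambda\sum_u\E_u\langle f,z\rangle^2\le8\kappa^{2j}s^j\|b\|^2\|f\|^2.\qedhere
\]
\end{proof}

\emph{Part (a).} A trial computes $\sum_{j<d}q_j\bar Z_j$, where $\bar Z_j$ is the average of $M$ independent particles of order $j$. Recall that $\|b\|\le\kappa\|\beta^*\|$. By Lemma~\ref{lem:particle} and Chebyshev's inequality, some $M=O(s^{d-1})$ puts each fixed coordinate within $\frac12(\varepsilon-\varepsilon_d)\|\beta^*\|$ of that of $q(H)b$ with probability $0.95$.

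We abort a trial, and let it return zero, if it asks for more than $20$ times the bound on its expected number of walks. A trial then uses $O(M\log s)$ walks and returns a vector with at most that many nonzero entries. By~\eqref{eq:cheb}, each coordinate is within $\varepsilon\|\beta^*\|$ of the truth with probability at least $0.9$. The coordinatewise median of $O(\log p)$ trials is therefore accurate everywhere with probability $0.99$. It vanishes outside the supports of the trials. All trials and particles run side by side, as do all walks within a round. This takes $\tO(M)$ bits and $O(L+\tau)=O(\log p)$ passes.

\emph{Part (b).} Write
\[
(q(H)b)_i=q_0b_i+\sum_{j=0}^{d-2}q_{j+1}\langle H\mathbf e_i,H^jb\rangle.
\]
The first term takes one pass. For the others, apply Lemma~\ref{lem:particle} with $f=H\mathbf e_i$, which has norm at most $\kappa$. Now one trial with $M=\Theta(s^{d-2})$ particles of each order suffices. A walk in step~4 that ends at $k$ needs only $f_k=\sum_eX_{ei}X_{ek}$. This takes one pass, after which the walk's contribution is added to a single running sum.

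Process $m$ particles at a time, and run their walks $m$ at a time with one accumulator per particle. This uses $\tO(m)$ bits. A group that needs $w$ walks takes $O(\log p+w/m)$ passes. With the same abort rule, the total is $O((M/m)\log p)$ passes.

\emph{Precision.} By Assumption~3, path weights are rationals with $O(\log p)$ bits, and $\|b\|\ge p^{-2c_0}$. To keep the averages short, round each value $Wb_{\rm end}$ toward zero to a multiple of $\delta=p^{-C'}$, for a large constant $C'$. Multiply the survival probability in step~2 by the squared ratio of the rounded value to the true one. Then~\eqref{eq:invariant} holds exactly for the rounded values. The second bound in~\eqref{eq:walk} persists, and the mean vector $A^jb$ moves by at most $\delta\sqrt{n+p}$, which is negligible compared with $\|b\|$. The contributions to the output are rounded in the same way. Every coin has a rational bias of polylogarithmic length and can be simulated exactly in that much space. This proves Theorem~\ref{thm:upper}. \qed

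\bigskip
\noindent{\bf Theorem~\ref{thm:lower}.} The proof has three parts: an inequality for four-player protocols, a hard distribution, and an embedding of that distribution in least squares.

\medskip\noindent\emph{Part 1: protocols with independent inputs.}
Four players hold independent inputs from finite sets. Player $j$'s input determines a vector $\xi_j\in[-1,1]^N$ whose coordinates are independent and have mean zero. A protocol has $K\le N$ turns. In each turn a predetermined player broadcasts a message that depends on that player's input and on the earlier messages. For a transcript $\Pi$, let $\cC(\Pi)=\log(1/\Pr(\Pi))$. A \emph{refinement} is a protocol with the same turns in which the speakers append extra information to their messages. Put $\ell=\lceil\log N\rceil$, assume $\ell\ge8$, and write $\mom{V}{\nu}=(\E\|V\|^\nu)^{1/\nu}$.

Given any partial transcript, the inputs are still independent, and player $j$'s input is conditioned on a set $\cA_j$. Let $m_j=m_j(\cA_j)=\E[\xi_j\mid\cA_j]$ and $m=(m_1,\dots,m_4)$. If $\cT$ is multilinear in some of the four vectors, then $\cT(m)$ is the conditional expectation of $\cT(\xi)$, so it is a martingale. The same holds for its gradient $\nabla_j\cT(m)$ with respect to $m_j$.

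Jensen's inequality and Hoeffding's lemma give $e^{\|m_j\|^2}\le\E e^{\langle m_j,\xi_j\rangle}/\Pr(\cA_j)\le e^{\|m_j\|^2/2}/\Pr(\cA_j)$. Hence
\begin{equation}\label{eq:level1}
\|m_j\|^2\le2\log\frac1{\Pr(\cA_j)},\qquad\text{and at the end}\qquad\|m\|^2\le2\,\cC(\Pi).
\end{equation}
We also use Burkholder's inequalities~\cite{burk}. Let a finite Hilbert-space-valued martingale have final value $V$ and increments $\Delta_t$, counting its initial value as the first increment. For $\nu\ge2$, the quantities $\mom{V}{\nu}$ and $\|(\sum_t\|\Delta_t\|^2)^{1/2}\|_{L^\nu}$ are within a factor $\nu-1$ of each other.

The two kinds of extra announcement in the next lemma are adapted from~\cite{gstw}. A related sub-Gaussian decomposition appears in~\cite{wang}.

\begin{lemma}\label{lem:refine}
Let $\cT$ be a multilinear form in a nonempty subset of the four vectors, with at most $N^2$ monomials and coefficients in $[-1,1]$. Every protocol $\Pi$ has a refinement $\Pi'$, with final means $m'$, such that
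\begin{align}
\mom{\cC(\Pi')}{\ell}&\le4\mom{\cC(\Pi)}{\ell}+20K\ell,\label{eq:cost}\\
\mom{\cT(m')}{\nu}&\le1+O(\ell^4)\sum_j\mom{\nabla_j\cT(m')}{2\nu}\qquad(2\le\nu\le\ell).\label{eq:poincare}
\end{align}
\end{lemma}
\begin{proof}
Let $\lambda=32\ell^2$. Call a set $\cA$ of player $j$'s inputs \emph{clean} if every $\cB\subseteq\cA$ with $\rho=\Pr(\cB\mid\cA)>0$ satisfies
\[
\|m_j(\cB)-m_j(\cA)\|^2\le\lambda\log(e/\rho).
\]
The set of all inputs is clean by~\eqref{eq:level1}. In turn $t$ of $\Pi'$, the speaker $j$ announces:
\begin{enumerate}
\item[(i)] the message prescribed by $\Pi$;
\item[(ii)] the integer $\lfloor K\langle\xi_j,w_t\rangle\rfloor$, where $w_t=\nabla_j\cT(m)$ is evaluated at the start of the turn;
\item[(iii)] as long as $\cA_j$ is not clean, whether the input lies in the first violating subset $\cB$, in some fixed order.
\end{enumerate}
A violating subset has $0<\rho<1$, so (iii) terminates. Every player's set is thus clean at the start of every turn.

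\emph{Proof of~\eqref{eq:cost}.} Each announcement has a true conditional probability $\pi$. We also assign it a number $\hat\pi$. For (i), this is the conditional probability of the message given only the earlier messages of $\Pi$. For (ii), which has at most $N^4$ possible values, it is $N^{-4}$. For (iii), it is $\rho/2$ for ``yes'' and $\sqrt{1-\rho}$ for ``no''.

In each case the numbers $\hat\pi$ sum to at most one over the possible outcomes. So $Q=\prod\hat\pi/\pi$ has $\E Q\le1$, and hence $\mom{\log_+Q}{\ell}\le\ell$. Moreover,
\[
\cC(\Pi')=\log Q+\sum\log(1/\hat\pi).
\]
In this sum, type (i) contributes $\cC(\Pi)$ and type (ii) contributes at most $4K\ell$. A ``no'' contributes $\frac12\log(1/\pi)$, so all of them together contribute at most $\frac12\cC(\Pi')$. A ``yes'' contributes $\log(2/\rho)\le\|\Delta m\|^2/\lambda$, where $\Delta m$ is the change it causes in $m$. Therefore
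\[
\tfrac12\cC(\Pi')\le\log_+Q+\cC(\Pi)+4K\ell+\frac1\lambda\sum\|\Delta m\|^2,
\]
with the sum taken over all announcements. By Burkholder's inequality and~\eqref{eq:level1},
\[
\Big\|\sum\|\Delta m\|^2\Big\|_{L^\ell}\le4\ell^2\mom{m'}{2\ell}^2\le8\ell^2\mom{\cC(\Pi')}{\ell}=\frac\lambda4\mom{\cC(\Pi')}{\ell}.
\]
All these norms are finite, so rearranging gives~\eqref{eq:cost}.

\emph{Proof of~\eqref{eq:poincare}.} Let $j$ be the speaker in turn $t$, and let $\Delta_t$ be the change in $m_j$ over the whole turn. Then $\cT(m)$ changes by $\langle\Delta_t,w_t\rangle$. Let $w_t^-$ be the vector used in (ii) in the previous turn of player $j$, or zero if there was none. The value $\langle\xi_j,w_t^-\rangle$ is already confined to an interval of length $1/K$, so $|\langle\Delta_t,w_t^-\rangle|\le1/K$. Put $\delta_t=w_t-w_t^-$ and $V_t=\langle\Delta_t,\delta_t\rangle$. Since $\cT(m)$ starts at zero,
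\[
\Big|\cT(m')-\sum_tV_t\Big|\le1.
\]
The $V_t$ are martingale differences, because $\delta_t$ is known before turn $t$.

Condition on the history before turn $t$, and let $x>0$. The event $V_t>x\|\delta_t\|$ is a subset $\cB$ of the clean set $\cA_j$. If it has positive probability, then $m_j(\cB)-m_j(\cA_j)$ is the average of $\Delta_t$ over $\cB$, and so has norm greater than $x$. Cleanness gives $\Pr(\cB\mid\cA_j)\le e^{1-x^2/\lambda}$. The same holds for $-V_t$. By a union bound over $K\le N$ turns, $V=\max_t|V_t|/\|\delta_t\|$, with $0/0=0$, satisfies $\mom{V}{2\ell}=O(\sqrt{\lambda\ell})=O(\ell^{3/2})$.

The vectors $\delta_t$ belonging to player $j$ are the increments of the martingale $\nabla_j\cT(m)$ observed at that player's turns. Applying Burkholder's inequality, then Cauchy--Schwarz, then Burkholder's inequality again,
\[
\Big\|\sum_tV_t\Big\|_{L^\nu}
\le\nu\mom{V}{2\nu}\Big\|\Big(\sum_t\|\delta_t\|^2\Big)^{1/2}\Big\|_{L^{2\nu}}
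\le2\nu^2\mom{V}{2\nu}\sum_j\mom{\nabla_j\cT(m')}{2\nu}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:four}
Let $\cT(\xi)=\sum_{k,k'}\sigma_{kk'}\,\xi_1(k)\xi_2(k)\xi_3(k')\xi_4(k')$ with $|\sigma_{kk'}|\le1$. Let $F\in\{0,1\}$ be determined by a protocol with $K\le N$ messages of $S\ge1$ bits each. Then
\[
|\E[F\,\cT(\xi)]|=O(KS\ell^9).
\]
\end{lemma}
\begin{proof}
There are at most $2^{KS}$ transcripts, so $\Pr(\cC(\Pi)>KS+x)\le e^{-x}$ and $\mom{\cC(\Pi)}{\ell}\le KS+\ell$. Put $\Gamma=KS\ell$. Apply Lemma~\ref{lem:refine} to $\Pi$ and $\cT$ to obtain $\Pi'$, with $\mom{\cC(\Pi')}{\ell}=O(\Gamma)$.

Let $\cT_k(m)=\sum_{k'}\sigma_{kk'}m_3(k')m_4(k')$. Its two gradients have norm at most $\|m\|$. For each $k$ separately, apply Lemma~\ref{lem:refine} to $\Pi'$ and $\cT_k$. This gives a further refinement with final means $m''$, and $\mom{m''}{2\ell}=O(\sqrt\Gamma)$ by~\eqref{eq:level1} and~\eqref{eq:cost}. Since $\cT_k(m')=\E[\cT_k(m'')\mid\Pi']$,
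\[
\mom{\cT_k(m')}{\ell}\le\mom{\cT_k(m'')}{\ell}=O(\ell^4\sqrt\Gamma).
\]
As $N^{1/\ell}\le e$, the same bound holds for $\max_k|\cT_k(m')|$.

The $k$th entry of $\nabla_1\cT(m')$ is $m_2'(k)\cT_k(m')$. Therefore
\[
\mom{\nabla_1\cT(m')}{4}\le\mom{m'}{8}\,\Big\|\max_k|\cT_k(m')|\Big\|_{L^8}=O(\ell^4\Gamma).
\]
The other three gradients are bounded in the same way. Now~\eqref{eq:poincare} with $\nu=2$ gives $\mom{\cT(m')}{2}=O(\ell^8\Gamma)$. Finally, $\E[F\,\cT(\xi)]=\E[F\,\cT(m')]$, because $F$ is a function of $\Pi'$.
\end{proof}

\medskip\noindent\emph{Part 2: the hard distribution.}
Let $\eta\in(0,1)$ be a constant to be chosen later. We need an integer $g$ and an orbit $\Omega\subset\R^g$ of the group of signed permutation matrices, consisting of vectors of norm $\sqrt g$, whose nearest-point map $\varphi$ satisfies
\begin{equation}\label{eq:round}
\E\|\varphi(G)-G\|^2\le\eta g\qquad\text{for }G\sim\mathcal N(0,I_g).
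\end{equation}
To find them, let $G^\circ$ be an independent copy of $G$. The squared distance from $G$ to the orbit of $G^\circ$, divided by $g$, is the squared $2$-Wasserstein distance between the empirical laws of their absolute entries. Its expectation tends to zero as $g\to\infty$, and so does $\E(\|G^\circ\|-\sqrt g)^2/g$. For large $g$, the orbit of some realization of $\sqrt g\,G^\circ/\|G^\circ\|$ therefore works.

View $\R^{Ng}$ as $N$ blocks of length $g$. Let $U$ be an orthogonal matrix whose $(k',k)$ block is $\sigma_{kk'}I_g/\sqrt N$, with $\sigma_{kk'}=\pm1$. For $|t|\le1-\eta$, define a distribution $\mu_t$ as follows.
\begin{enumerate}
\item Draw jointly Gaussian $G,G'\sim\mathcal N(0,I_{Ng})$ with $\E[G'G^T]=tU$.
\item Declare each block of $G$ \emph{free} independently with probability $\eta$. Let $z_k$ be uniform in $\Omega$ if block $k$ is free, and let $z_k=\varphi(G_k)$ otherwise. Obtain $z'$ from $G'$ in the same way, with independent choices.
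\item Draw block-diagonal matrices $Y$ and $Y'$ whose blocks are independent uniform signed permutations. Players $1,2,3,4$ receive $v=Yz$, $Y$, $Y'$ and $v'=Y'z'$, respectively.
\end{enumerate}

Let $\theta=\langle Uz,z'\rangle/(Ng)\in[-1,1]$. By~\eqref{eq:round}, both $\E\|z-G\|^2$ and $\E\|z'-G'\|^2$ are at most $3\eta Ng$. For $t=\pm(1-\eta)$ we also have $\E\|G'\mp UG\|^2=2\eta Ng$. Hence
\[
2Ng\,\E(1\mp\theta)=\E\|z'\mp Uz\|^2\le24\eta Ng,
\]
and Markov's inequality gives
\begin{equation}\label{eq:theta}
\Pr(\pm\theta\ge1-120\eta)\ge0.9\qquad\text{under }\mu_{\pm(1-\eta)}.
\end{equation}

The next proof follows the interpolation and random restriction method of~\cite{rt,bs}.

\begin{lemma}\label{lem:forr}
Consider a deterministic protocol with $K\le N$ messages of $S$ bits each. Let $\Phi(t)$ be its acceptance probability under $\mu_t$. Then
\[
|\Phi(1-\eta)-\Phi(-1+\eta)|=O(KS\ell^9/\sqrt N),
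\]
where the constant depends only on $\eta$ and $g$.
\end{lemma}
\begin{proof}
Write $(G,G')=(a,a')+\sqrt\eta\,(\zeta,\zeta')$, where $(\zeta,\zeta')$ is standard Gaussian and independent of $(a,a')$. Here $a$ and $a'$ are jointly Gaussian, each with covariance $(1-\eta)I$, and $\E[a'a^T]=tU$. Let $F$ be the indicator of acceptance and let $\Psi(a,a')=\E[F\mid a,a']$. The function $\Psi$ does not depend on $t$ and has bounded derivatives of all orders. The Gaussian interpolation formula gives
\begin{equation}\label{eq:interp}
\Phi'(t)=\frac1{\sqrt N}\sum_{h=1}^g\sum_{k,k'}\sigma_{kk'}\,\E\frac{\partial^2\Psi}{\partial a_{kh}\,\partial a'_{k'h}}.
\end{equation}

Given $(a,a')$, the blocks of $z$ and $z'$ are independent, and
\[
\Pr(z_k=\omega\mid a)=\frac\eta{|\Omega|}+(1-\eta)\Pr\big(\varphi(a_k+\sqrt\eta\,\zeta_k)=\omega\big).
\]
Let $\psi_{kh}(\omega)$ be $|\Omega|$ times the derivative of this probability with respect to $a_{kh}$. Then $\sum_\omega\psi_{kh}(\omega)=0$, and differentiating the Gaussian density shows that $|\psi_{kh}|\le|\Omega|/\sqrt\eta$. Define $\psi'_{k'h}$ likewise. Let $\chi_k$ and $\chi'_{k'}$ indicate the free blocks. Conditioning a block to be free makes it uniform and does not affect the other blocks. Therefore
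\begin{equation}\label{eq:deriv}
\frac{\partial^2\Psi}{\partial a_{kh}\,\partial a'_{k'h}}
=\eta^{-2}\,\E\big[F\,\chi_k\psi_{kh}(z_k)\,\chi'_{k'}\psi'_{k'h}(z'_{k'})\mid a,a'\big].
\end{equation}

Now condition on $(a,a')$, on which blocks are free, and on the pairs $(z_k,Y_k)$ and $(z'_{k'},Y'_{k'})$ for the blocks that are not free. In a free block, $v_k=Y_kz_k$ is uniform in $\Omega$ and independent of $Y_k$. So the four inputs are now independent, and each has independent blocks. Furthermore,
\[
\chi_k\psi_{kh}(z_k)=\sum_{\omega\in\Omega}
\Big[\chi_k\big(\mathbf 1\{v_k=\omega\}-|\Omega|^{-1}\big)\Big]\cdot\Big[\chi_k\psi_{kh}(Y_k^T\omega)\Big].
\]
The first bracket depends only on $v_k$ and the second only on $Y_k$. Both are bounded and have mean zero, since $Y_k^T\omega$ is uniform in $\Omega$ in a free block. The primed factor has the same expansion in terms of $v'_{k'}$ and $Y'_{k'}$.

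Substitute these expansions into~\eqref{eq:interp} and~\eqref{eq:deriv}. Then $\sqrt N\,\Phi'(t)$ is an average, over the conditioning, of a sum of $g|\Omega|^2$ terms. Each term is $\eta^{-3}|\Omega|^2$ times an expectation of the form in Lemma~\ref{lem:four}. Hence $|\Phi'(t)|=O(KS\ell^9/\sqrt N)$, and we integrate over $t$.
\end{proof}

\medskip\noindent\emph{Part 3: the embedding.}
We use the classical extremal example for Chebyshev iteration, in the following form.

\begin{lemma}\label{lem:jacobi}
For $D\ge1$ and $\kappa>1$ there are reals $\alpha_j,\gamma_j$ with the following property. The symmetric matrix $J$ defined by
\[
h^TJh=\sum_{j=0}^Dh_j^2+\sum_{j=1}^D(\alpha_jh_{j-1}+\gamma_jh_j)^2
\]
satisfies $I\preceq J\preceq\kappa I$, and the vector $c=J^{-1}\mathbf e_0$ satisfies $|c_D|\ge\varepsilon_D\|c\|$.
\end{lemma}
\begin{proof}
Let $1=\lambda_0<\dots<\lambda_D=\kappa$ be the points where $T_D\big(\frac{\kappa+1-2x}{\kappa-1}\big)$ takes the values $(-1)^j$. Let $l_j$ be the Lagrange polynomials for these points. The sign of $l_j(0)$ is $(-1)^j$, so interpolation gives $\sum_j|l_j(0)|=1/\varepsilon_D$.

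Let $w$ be the unit vector with entries $w_j=\sqrt{\varepsilon_D|l_j(0)|}$, and let $M=\operatorname{diag}(\lambda_j)$. If $\pi$ is a polynomial of degree at most $D$ with $\pi(0)=1$, then
\[
\|\pi(M)w\|\ge\sum_jw_j^2|\pi(\lambda_j)|\ge\varepsilon_D\Big|\sum_jl_j(0)\pi(\lambda_j)\Big|=\varepsilon_D.
\]
So $w$ is at distance at least $\varepsilon_D$ from the span of $Mw,\dots,M^Dw$.

Apply Gram--Schmidt to the independent vectors $Mw,\dots,M^{D+1}w$. In the resulting basis, $M$ becomes a tridiagonal matrix $J$ with nonzero off-diagonal entries. The vector $w$ becomes a multiple of $J^{-1}\mathbf e_0$, and the distance above is the absolute value of its last coordinate.

Finally, $J-I$ is positive semidefinite and singular. By the three-term recurrence, no nonzero vector in its kernel has last coordinate zero. So its leading $D\times D$ block is positive definite. Its Cholesky factor is therefore bidiagonal with a zero last row, and the other rows give $\alpha_j$ and $\gamma_j$.
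\end{proof}

Let $D=d-1\ge3$. Since $\varepsilon<\varepsilon_D$, we can fix $\kappa'\in(1,\kappa)$ for which the corresponding value of $\varepsilon_D$ still exceeds $\varepsilon$. Take $J$, $c$, $\alpha_j$ and $\gamma_j$ from Lemma~\ref{lem:jacobi} for $\kappa'$.

Let $r$ be the largest power of two with $2r\le s$, and put $N=r^{2D-2}$. Let $\mathrm{Had}_r$ be the symmetric orthogonal Hadamard matrix of order $r$, and set
\[
U=\mathrm{Had}_r^{\otimes(2D-2)}\otimes I_g=U_{2D-2}\cdots U_1.
\]
Here $U_i$ acts as $\mathrm{Had}_r$ on the $i$th tensor factor and as the identity on the others. For $1\le j\le D-1$, put $E_j=U_{2j-1}$ and $E'_j=U_{2j}$, with two exceptions:
\[
E_1=U_1Y^T,\qquad E'_{D-1}=U_{2D-2}Y'^T.
\]
All these matrices are orthogonal and have $r$ nonzero entries in each row.

The weight vector $\beta$ consists of blocks $\beta_0,\dots,\beta_{D-1}\in\R^{Ng}$, the queried weight $\beta_\star$, and padding up to dimension $p$. There is room for these because $p\ge Cs^{2d-4}$. With the unit vectors $\hat v=v/\sqrt{Ng}$ and $\hat v'=v'/\sqrt{Ng}$, the loss is
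\begin{equation}\label{eq:loss}
\|\beta-(\hat v,0,\dots,0)\|^2
+\sum_{j=1}^{D-1}\|\alpha_jE_j\beta_{j-1}+\gamma_jE'_j\beta_j\|^2
+\|\alpha_D\beta_{D-1}+\gamma_D\beta_\star\hat v'\|^2.
\end{equation}
Each scalar square in~\eqref{eq:loss} is one example. There are at most $2p$ examples, each with at most $2r\le s$ active features, and they are streamed in the order written. Player~1 knows the first term, player~2 the terms with $j\le D-2$, player~3 the term with $j=D-1$, and player~4 the last term. This is where we use $D\ge3$.

\emph{The minimizer.} Define $O_0=I$ and $O_j=E_j'^TE_jO_{j-1}$, so that $O_{D-1}=Y'UY^T$. Substitute $\beta_j=O_jh_j$, and let $u=O_{D-1}^T\hat v'$. The $j$th middle term of~\eqref{eq:loss} becomes $\|\alpha_jh_{j-1}+\gamma_jh_j\|^2$. The last term becomes $\|\alpha_Dh_{D-1}+\gamma_D\beta_\star u\|^2$.

The Hessian $H$ now splits into orthogonal parts. It equals $J$ on $\beta_\star$ together with the components of the $h_j$ along $u$. It equals the leading $D\times D$ block of $J$ for each direction orthogonal to $u$, and it is the identity on the padding. Hence $I\preceq H\preceq\kappa'I$ for every input. Since $\langle\hat v,u\rangle=\theta$, we can write $\hat v=\theta u+v^\perp$ with $\|v^\perp\|^2=1-\theta^2$. Solving on each part gives
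\begin{equation}\label{eq:solution}
\beta^*_\star=\theta c_D,\qquad
\|\beta^*\|^2\le\theta^2\|c\|^2+1-\theta^2,\qquad
\|\beta^*_j-c_jO_j\hat v\|\le2\sqrt{1-\theta^2}.
\end{equation}

Under $\mu_{\pm(1-\eta)}$, consider three events. The first is the event in~\eqref{eq:theta}. The second is $\|z-G\|^2\le300\eta Ng$, which has probability at least $0.99$. The third is that every entry of every $O_jYG$ is $O(\sqrt{\log N})$. Each $O_jYG$ is a standard Gaussian vector, so this also has probability at least $0.99$. All three hold with probability at least $0.88$.

On their intersection, \eqref{eq:solution} shows that every weight other than $\beta^*_\star$ has magnitude $O(\sqrt\eta)+o(1)$ as $s\to\infty$, with an absolute constant in the first term. Recall that $|c_D|>\varepsilon\|c\|$. We now fix $\eta$ small enough, and then $g$ and $\Omega$, so that for large $s$ the following hold on this intersection, the two inequalities with a fixed margin:
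\begin{equation}\label{eq:good}
\operatorname{sign}\beta^*_\star=\pm\operatorname{sign}c_D,\qquad
|\beta^*_\star|>\varepsilon\|\beta^*\|,\qquad
|\beta^*_\star|>\max_{i\ne\star}|\beta^*_i|.
\end{equation}

To meet Assumption~3, multiply $X$ by a constant strictly between $1$ and $\sqrt{\kappa/\kappa'}$. This only rescales $\beta^*$. Then round all entries of $X$ and $y$ toward zero to multiples of $p^{-c_0}$, which each player can do alone. The rounding changes $X$ and $y$ by $o(1)$ in norm. For large $s$, Assumptions 1--3 therefore hold and~\eqref{eq:good} is preserved.

\emph{Conclusion.} If $4R>N$, the claimed bound is immediate. Otherwise, the players simulate the streaming algorithm by broadcasting its memory at the end of each segment, which takes $K=4R$ messages of $S$ bits. They accept if the answer has the sign of $c_D$.

Whenever~\eqref{eq:good} holds, the input meets the promise in the theorem, and a correct answer has the sign of $\beta^*_\star$. So the acceptance probability is at least $0.88\cdot\frac23>0.58$ under $\mu_{1-\eta}$, and at most $0.42$ under $\mu_{-1+\eta}$. Fix the algorithm's random bits so that this gap is preserved. Lemma~\ref{lem:forr} then gives $SR=\Omega(\sqrt N/\log^9N)$. Since $\sqrt N=r^{d-2}\ge(s/4)^{d-2}$ and $\log N=O(\log s)$, Theorem~\ref{thm:lower} follows. \qed

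\end{document}
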